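# On the Best Constant for Medians of Randomized (Pairwise) Means

Claude

*Autonomous unpublished manuscript*

## Abstract

The Median-of-Randomized-Means estimator of Laforgue et al. (2019) is known to have error at most $\sigma\sqrt{CL/n}$ with probability $1-\delta$, where $L=\log(2/\delta)$ and $C$ approaches $54$. No estimator can go below $C=2$. We determine how far randomization can close this gap. Blocks drawn with or without replacement cannot close it: whatever their size and number, $C\ge 8.5$. Dirichlet weights of parameter $1/L$ close it entirely. The median of the weighted means then has error at most $\sigma\sqrt{2L/(n-2L)}$, for every $n>2L$ and every law with finite variance. This is the bound that Catoni obtained with the variance known, and here it is unknown. For pairwise means, a related scheme brings the leading constant from $108$ down to any number above $8$, which is optimal. Both guarantees follow from a new sharp inequality for medians of linear combinations of gamma variables.

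## 1. Introduction

Laforgue, Clémençon and Bertail (2019), hereafter LCB, proposed a randomized version of the Median-of-Means (MoM) method. Its aim is to estimate the mean $\theta$ of a random variable with finite variance $\sigma^2$ from $n$ independent copies. One draws $K$ blocks of size $B$ without replacement, averages each block, and returns the median of the averages. Setting $L=\log(2/\delta)$, LCB proved that this Median-of-Randomized-Means (MoRM) satisfies

$$
\mathbb P\big\{|\bar\theta_{\rm MoRM}-\theta|>\sigma\sqrt{CL/n}\big\}\le\delta, \tag{1}
$$

with $C$ decreasing to $54$ as more blocks are drawn. They obtained a similar bound for $U$-statistics, and suggested other sampling schemes as a subject for further study (their Remark 1). Gaussian data force $C\ge2$ as $\delta\to0$. The factor of $27$ between these constants is a factor in the required sample size. It could be due to the analysis, to the sampling scheme, or to the very principle of taking a median of averages.

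This article shows that the sampling scheme is an obstacle, and that the principle is not. First, we prove that sampling with or without replacement requires $C\ge8.5$, for all $B$ and $K$. Second, we exhibit a scheme that reaches $C=2$. Each index drawn is returned to the urn together with $L$ additional copies, and the blocks are taken infinitely long, so that the weights follow a Dirichlet law of parameter $1/L$. The guarantee is explicit and holds at every sample size $n>2L$. Third, we reach the optimal leading constant for pairwise means.

Section 2 recalls the known bounds and the two external results that we use. Section 3 states the results, and Section 4 compares the bounds numerically. The proofs come after the conclusion, with a lemma on a single gamma variable left to the Appendix.

## 2. Background - Preliminaries

We write $\mathrm{Ga}(r)$ for the gamma law of shape $r$ and unit scale, with $\mathrm{Ga}(0)$ the point mass at $0$, and $m(r)$ for its median. For $r\ge0$, $\lambda>0$ and $y\in\mathbb R$, let

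$$
\mathrm{kl}(r,\lambda)=r\log(r/\lambda)-r+\lambda,\qquad q(y)=y+y^2/2 .
$$

As in LCB, the median of $K$ numbers is the $\lceil K/2\rceil$-th smallest. The value $K=\infty$ stands for the smallest median of the conditional law of one draw given the sample $\mathcal S_n$.

### 2.1. Sharp Constants in Mean Estimation

**Known variance.** Let $\mathcal S_n=\{Z_1,\dots,Z_n\}$ be i.i.d. with mean $\theta$ and variance $\sigma^2$. For $n>2L$, Catoni (2012) constructed an $M$-estimator, tuned with $\sigma$, whose error is at most

$$
\sigma\sqrt{\frac{2L}{n-2L}} \tag{2}
$$

with probability $1-\delta$. He also showed that Gaussian samples rule out any $C<2$ in (1) as $\delta\to0$. Van Parys and Zwart (2026) study optimal estimators over prescribed moment classes.

**Unknown variance.** Lee and Valiant (2022) attained $C=2+o(1)$ without knowledge of $\sigma$, as $L\to\infty$ and $L/n\to0$. A recent preprint (arXiv:2612.09049) gives finite-sample bounds with tabulated multipliers for a related estimator. Among medians of means, Minsker (2023, 2024) attained $C=2+o(1)$ with overlapping blocks, under assumptions beyond finite variance.

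**Dirichlet weights.** The median of Dirichlet-weighted means is the *Bayesian median of means* of Orenstein (2019), which builds on the Bayesian bootstrap of Rubin (1981). Orenstein studies its bias, $L_1$ error and consistency, identifies it to first order with a skewness-corrected mean, and recommends the parameter $1$. The estimator is therefore his. What we add is the tuning $1/L$ and the deviation bound.

**Two external results.** The first concerns the gamma median (Chen and Rubin, 1986; Berg and Pedersen, 2006):

$$
r\mapsto m(r)-r\ \text{ is decreasing},\qquad r-\tfrac13<m(r)<re^{-1/(3r)}\le r-\tfrac13+\tfrac1{18r}. \tag{3}
$$

The second is due to Ming et al. (2026, Theorem 3.3). If $E_1,\dots,E_n$ are independent and nonnegative with means at most $1$, then for all $x>0$,

$$
\mathbb P\Big\{\sup_{t\in[0,1]}\prod_{i=1}^n(1-t+tE_i)\ge x\Big\}\le\frac1x . \tag{4}
$$

### 2.2. Pairwise Means and $U$-Statistics

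Let $\mathcal S_n=\{X_1,\dots,X_n\}$ be i.i.d., and let $h$ be a symmetric square integrable kernel with mean $\theta(h)$. Its Hoeffding decomposition is

$$
h(x,x')=\theta(h)+h_1(x)+h_1(x')+h_2(x,x').
$$

The variances of $h_1$ and $h_2$ are denoted by $\sigma_1^2$ and $\sigma_2^2$, so that $h$ has variance $\sigma^2(h)=2\sigma_1^2+\sigma_2^2$.

For medians of (randomized) $U$-statistics, LCB proved bounds of the form

$$
\sqrt{C_1\sigma_1^2L/n}+O(\sigma_2L/n), \tag{5}
$$

with $C_1=108$ at best. Joly and Lugosi (2016) treat a decoupled variant, and Hieu and Ledent (2026) treat incomplete $U$-statistics. The kernel $h(x,x')=(x+x')/2$ has $\sigma_1=\sigma/2$ and $\sigma_2=0$. Gaussian data therefore force $C_1\ge8$ for every estimator as $\delta\to0$.

## 3. Theoretical Results

### 3.1. Limits of Block Sampling

The first result holds for every tuning of MoRM. It also covers sampling with replacement, which LCB discuss in their supplementary material.

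**Proposition 1.** *Let $\delta_n\to0$ with $L_n=\log(2/\delta_n)=o(n)$. Draw the blocks with or without replacement, with any size $B_n\le n$ and in any number $K_n\in\{1,2,\dots,\infty\}$. For all large $n$, there is a Bernoulli law under which*

$$
\mathbb P\big\{\bar\theta_{\rm MoRM}-\theta>\sigma\sqrt{8.5\,L_n/n}\big\}>\delta_n .
$$

These schemes thus need more than four times the optimal number of observations. The unfavourable law depends on $n$, so there is no conflict with Minsker's results. Taking $h(x,x')=(x+x')/2$ shows that the median of randomized $U$-statistics of LCB needs $C_1\ge34$ in (5).

### 3.2. Medians of Dirichlet Means

Fix $\alpha>0$ and let $G_1,\dots,G_n$ be i.i.d. $\mathrm{Ga}(\alpha)$ variables, independent of the sample. One randomized mean is

$$
\bar\theta=\frac{\sum_iG_iZ_i}{\sum_iG_i}.
$$

It is the limit of the block average in a Pólya urn where each drawn index gains $1/\alpha$ copies (Blackwell and MacQueen, 1973). The *Median-of-Dirichlet-Means* $\bar\theta_{\rm MoDM}$ is the median of $K$ independent draws of $\bar\theta$. Its analysis rests on the following inequality.

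**Theorem 1.** *Let $y_j\in\mathbb R$, $r_j\ge0$ and $\lambda_j>0$ for $j\le k$, and let $G_j\sim\mathrm{Ga}(r_j)$ be independent. If $c=\sum_j\mathrm{kl}(r_j,\lambda_j)\le1$, then*

$$
\mathbb P\Big\{\sum_jy_jG_j\le\sum_j\lambda_jy_j+\Big(2\sum_j\lambda_jy_j^2\Big)^{1/2}\Big\}\ \ge\ \frac12\,e^{(1-c)/2}.
$$

The inequality is sharp at $c=1$. With $k=1$, $y_1=1$, $r_1=\lambda_1+\sqrt{2\lambda_1}$ and $\lambda_1\to\infty$, both sides tend to $1/2$.

**Theorem 2.** *Let $Z_1,\dots,Z_n$ be independent, with common mean $\theta$ and variances at most $\sigma^2$, and let $\delta\in(0,1)$.*

*(i) If $L=\log(2/\delta)<n/2$, $\alpha=1/L$ and $K=\infty$, then*

$$
\mathbb P\Big\{|\bar\theta_{\rm MoDM}-\theta|>\sigma\sqrt{\frac{2L}{n-2L}}\Big\}\le\delta .
$$

*(ii) If $\tau\in(0,1)$, $L=\log(4/\delta)<(1-\tau)n/2$, $\alpha=(1-\tau)/L$ and $K\ge8L/\tau^2$, then*

$$
\mathbb P\Big\{|\bar\theta_{\rm MoDM}-\theta|>\sigma\sqrt{\frac{2L}{(1-\tau)n-2L}}\Big\}\le\delta .
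$$

Part (i) is exactly Catoni's bound (2), on the same range of $\delta$, for an estimator that does not use $\sigma$. In particular, it gives the constant of Lee and Valiant with the explicit factor $(1-2L/n)^{-1/2}$ in place of $1+o(1)$. Part (ii) is the counterpart of Proposition 1 in LCB, and its estimator takes $O(nK)$ operations. In both cases the estimator is nondecreasing in every observation and equivariant under increasing affine maps.

A parameter of order $1/L$ is not enough: the multiple matters.

**Proposition 2.** *Let $\delta_n$ and $L_n$ be as in Proposition 1, let $K=\infty$, and suppose that $\alpha_nL_n\to\kappa\in(0,\infty)$ with $\kappa\ne1$. There is $C>2$ such that, for all large $n$, $\bar\theta_{\rm MoDM}$ violates (1) under some Bernoulli law.*

**Remark 1** (Why these weights). Suppose that the data are $0$ or $1$, with rare ones. The number of ones in a block is then nearly Poisson. Its median jumps from $0$ to $1$ when its mean crosses $\log2$, and Proposition 1 exploits this jump. With Dirichlet weights, the Poisson variable is replaced by a $\mathrm{Ga}(r)$ variable, whose median is about $r-1/3$. On the other hand, the solutions of $\mathrm{kl}(r,\lambda)=\kappa$ are about $\lambda\pm\sqrt{2\kappa\lambda}+\kappa/3$. The two shifts cancel exactly when $\kappa=1$.

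### 3.3. Medians of Weighted $U$-statistics

For pairwise means we discard the very small weights. Fix $\eta\in(0,1)$, let $V_i=G_i\,\mathbb I\{G_i>\eta\}$, and set

$$
\bar U(h)=\frac{\sum_{i<j}V_iV_j\,h(X_i,X_j)}{\sum_{i<j}V_iV_j},
$$

with the value $0$ if the denominator vanishes. Let $\bar\theta_{\rm MoDU}(h)$ be the median of $K$ independent draws of $\bar U(h)$. A draw involves at most $n\alpha/\eta$ observations on average, a number of order $n/L$ as for the blocks of LCB.

**Theorem 3.** *For every $\tau\in(0,1/2]$ there is a constant $C_\tau$ with the following property. Let $L=\log(12/\delta)$, $\alpha=(1-\tau)/L$, $\eta=\tau^{3/2}/70$, $K\ge32L/\tau^2$ and $n\ge C_\tau L$. Then, with probability at least $1-\delta$,*

$$
|\bar\theta_{\rm MoDU}(h)-\theta(h)|\le(1+2\tau)\sqrt{\frac{8\sigma_1^2L}{n}}+C_\tau\,\frac{\sigma_2L}{n}.
$$

By Section 2.2, the constant $8$ cannot be lowered. The estimator uses neither $\sigma_1$ nor $\sigma_2$, and the second term has the same order as in LCB.

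### 3.4. Discussion - Further Extensions

Three questions remain. We do not know the exact constant for block sampling, for which $8.5$ is only a lower bound. The constant $C_\tau$ produced by our proof is large, and the best trade-off between the two terms in Theorem 3 is open. Finally, Theorem 2 is proved for the limiting urn, and we have not quantified the loss incurred by urn blocks of finite length.

## 4. Numerical Illustration

The table evaluates the bounds at $n=1000$ and $\delta=0.001$, the values used for mean estimation in LCB. It involves no simulation.

| Guarantee | Radius divided by $\sigma$ |
|---|---|
| MoM, equation (1) of LCB | 0.684 |
| MoRM, Proposition 1 of LCB, best limiting constant | 0.641 |
| MoDM, Theorem 2(i) | 0.124 |
| Exact quantile of the sample mean for Gaussian data | 0.104 |

## 5. Conclusion

The deviation constant of a median of randomized means depends on the law of the weights. Sampling with or without replacement loses more than a factor of four in sample size, however it is tuned. Dirichlet weights of parameter $1/\log(2/\delta)$ reach the optimal constant, and a truncated version reaches the optimal leading constant for pairwise means.

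## Technical Proofs

### Proof of Proposition 1

Drop the index $n$ and put $a=\log2$. Let $Z$ be Bernoulli with parameter $\lambda/B$, where $\lambda\in(0,1)$, and let $j=\lceil an/B\rceil$.

If the sample contains at least $j$ ones, a block misses all of them with probability at most $(1-j/n)^B<1/2$, under either scheme. With conditional probability at least $1/4$, more than half of the blocks then contain a one, and $\bar\theta_{\rm MoRM}\ge1/B$. For $K=\infty$ this conclusion holds surely. Since $\sigma^2\le\lambda/B$, it suffices to find $\lambda$ such that, with $\kappa_n=BL/n$,

$$
(1-\lambda)^2>8.5\,\lambda\kappa_n\qquad\text{and}\qquad\mathbb P\{\mathrm{Bin}(n,\lambda/B)\ge j\}>8e^{-L}. \tag{6}
$$

Arguing along subsequences, we may assume that $\kappa_n\to\kappa\in[0,\infty]$.

If $\kappa=0$, take $\lambda=3/4>a$. As $n/B\to\infty$, the probability in (6) tends to $1$.

If $\kappa=\infty$, take $\lambda=1/(100\kappa_n)$. Since $j\le2n/B$, the probability is at least $(\lambda/2)^{2n/B}e^{-2\lambda n/B}=e^{-o(L)}$.

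If $0<\kappa<\infty$, then $B\to\infty$ and $n/B\to\infty$. For fixed $\lambda<a$, Stirling's formula bounds the probability below by $\exp\{-(1+o(1))L\,\mathrm{kl}(a,\lambda)/\kappa\}$. Take $\lambda$ slightly above the solution of $\mathrm{kl}(a,\lambda)=\kappa$ in $(0,a)$. Then (6) holds, provided that

$$
(1-\lambda)^2/\lambda-8.5\,\mathrm{kl}(a,\lambda)>0\quad\text{on }(0,a].
$$

The derivative of this function is $-(7.5\lambda^2-8.5a\lambda+1)/\lambda^2$. Its minimum is therefore attained at $\lambda=a$, where it is positive, or at the smaller root $\lambda=0.24805\ldots$, where it equals $0.008\ldots$ ∎

### Proof of Theorem 1

We show that a worst counterexample would consist of a single gamma variable. Reducing the number of distinct coefficients through optimality conditions is an idea used by Székely and Bakirov (2003) for Gaussian quadratic forms. Here the reduction comes from a differential equation, and the case that remains is the following.

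**Lemma 1.** *Let $G\sim\mathrm{Ga}(r)$ with $r>0$, and let $c=\mathrm{kl}(r,\lambda)$.*

*(i) If $\lambda\le r$ and $c\le1$, then $\mathbb P\{G\le\lambda+\sqrt{2\lambda}\}\ge\frac12e^{(1-c)/2}$.*

*(ii) If $\lambda>r$ and $c=1$, then $\mathbb P\{G\ge\lambda-\sqrt{2\lambda}\}\ge\frac12$.*

The lemma is proved in the Appendix.

A *configuration* consists of finitely many *atoms* $(y_j,r_j,\lambda_j)$ and a Gaussian part $(s,g)\in[0,\infty)\times\mathbb R$. With $N$ an independent standard normal variable, define

$$
T=s(N+g)+\sum_jy_j(G_j-\lambda_j),\qquad v=s^2+\sum_j\lambda_jy_j^2,\qquad c=\frac{g^2}2+\sum_j\mathrm{kl}(r_j,\lambda_j),
$$

$$
S=T-1-v/2,\qquad p=\mathbb P\{S<0\},\qquad J=p\,e^{(c-1)/2}.
$$

Thus $S=b+sN+\sum_jy_jG_j$, where $b$ is determined by

$$
\mathcal L:=1+b-sg+s^2/2+\sum_j\lambda_jq(y_j)=0. \tag{7}
$$

If $v>0$, multiplying $s$ and the $y_j$ by $\sqrt{2/v}$ leaves $c$ unchanged and replaces $p$ by $\mathbb P\{T<\sqrt{2v}\}\le p$. The theorem is trivial when $v=0$, so it suffices to prove that $J\ge1/2$ whenever $c\le1$.

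Suppose instead that, for some $k_0$, the infimum of $J$ over configurations with $c\le1$ and at most $k_0$ atoms is below $1/2$.

**Step 1: the infimum is attained.** Take a minimizing sequence, rescaled so that $v=2$. Pass to a subsequence along which the number of atoms is constant, $s$, $g$ and each $\mathrm{kl}(r_j,\lambda_j)$ converge, and each $\lambda_j$ converges in $[0,\infty]$. After further extraction, each atom falls into one of three cases.

- *The limit of $\lambda_j$ is finite and positive.* Then $r_j$ and $y_j$ are bounded, and the atom converges.

- *$\lambda_j\to\infty$.* Then $y_j\sqrt{\lambda_j}\to s_j$, $(r_j-\lambda_j)/\sqrt{\lambda_j}\to g_j$ and $\mathrm{kl}(r_j,\lambda_j)\to g_j^2/2$. The term $y_j(G_j-\lambda_j)$ converges in law to $s_j(N_j+g_j)$, with $N_j$ standard normal. We merge these limits into the Gaussian part. By Cauchy–Schwarz, merging does not increase $c$.

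- *$\lambda_j\to0$.* Then $r_j\to0$ and $\mathrm{kl}(r_j,\lambda_j)=r_j\log(1/\lambda_j)+o(1)$. Use $|y_j|\le\sqrt{2/\lambda_j}$ and $\mathbb P\{G_j\le t\}\ge t^{r_j}e^{-t}/\Gamma(1+r_j)$. For every $\epsilon>0$, they give
$$
\mathbb P\{y_j(G_j-\lambda_j)\le\epsilon\}\ge(1-o(1))\,e^{-\mathrm{kl}(r_j,\lambda_j)/2}.
$$
We delete these atoms, and call $\kappa$ the sum of their limiting divergences.

The limit configuration has $c_\infty\le\lim c-\kappa$ and $v_\infty\le2$. Independence and the portmanteau theorem, followed by $\epsilon\to0$, give

$$
\liminf p\ge e^{-\kappa/2}\,\mathbb P\{T_\infty<2\}\ge e^{-\kappa/2}p_\infty .
$$

Hence $J_\infty\le\liminf J$.

**Step 2: preparation of a minimizer.** At a minimizer, $p<\sqrt e/2<1$. Also $p>0$. Otherwise we would have $s=0$, $b\ge0$, and $y_j\ge0$ whenever $r_j>0$. But $q\ge-1/2$ and $\sum_{j:r_j=0}\lambda_j\le c\le1$, so (7) would give $b\le-1/2$. Thus $S$ has a density $f$, and $0$ is interior to its support, which is an interval.

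Rescale so that $v=2$, and set $g=0$ if $s=0$. Delete the atoms with $y_j=0$. Merge atoms with equal $y_j$ by adding their $r_j$ and their $\lambda_j$, which does not increase $c$ because $\mathrm{kl}$ is subadditive. We still have a minimizer.

The characteristic function of $S$ is

$$
\varphi(\xi)=e^{\mathrm ib\xi-s^2\xi^2/2}\prod_j(1-\mathrm i\xi y_j)^{-r_j}.
$$

It decays at least polynomially, and $1-p=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\varphi(\xi)\,\frac{d\xi}\xi$. Define

$$
\Psi(y)=-\frac1\pi\int_0^\infty\operatorname{Im}\big[\varphi(\xi)\log(1-\mathrm i\xi y)\big]\frac{d\xi}\xi,\qquad F(z)=\frac1{2\pi}\int_{\mathbb R}\frac{\varphi(\xi)}{z-\mathrm i\xi}\,d\xi\quad(z\ne0).
$$

By dominated convergence, $\Psi$ is continuous, $\Psi(0)=0$, and $y\Psi'(y)=F(1/y)$ for $y\ne0$. For fixed $b$ and $s$, the probability $p$ is continuously differentiable in the $(y_j,r_j)$, with

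$$
-\partial_{r_j}p=\Psi(y_j),\qquad-\partial_{y_j}p=r_j\Psi'(y_j).
$$

If $s>0$, it is also smooth in $b$, with $-\partial_bp=f(0)$. Fourier inversion gives

$$
F(z)=\mathbb E\big[e^{zS}\mathbb I\{S<0\}\big]\quad(z>0),\qquad F(z)=-\mathbb E\big[e^{zS}\mathbb I\{S>0\}\big]\quad(z<0).
$$

In particular $|F|\le1$, $F(0+)=p$, and $\Psi'(y)>0$ for $y\neq0$.

Minimality has three consequences.

- Every $r_j$ is positive. Raising $r_j$ from $0$ to $\epsilon$ would change $p$ by $O(\epsilon)$ and lower $c$ by $(1+o(1))\epsilon\log(1/\epsilon)$.

- Every $y_j$ is at least $-1$. Otherwise, replacing $y_j$ by $-1$ would strictly raise $b$, raise $y_jG_j$, and leave $c$ unchanged.

- There is at least one atom. Otherwise $p\ge\mathbb P\{N<\sqrt2-|g|\}$. Lemma 1(i) with $r=\lambda+|g|\sqrt\lambda$, for which $\mathrm{kl}(r,\lambda)\le g^2/2$, would give $J\ge1/2$ as $\lambda\to\infty$.

**Step 3: optimality conditions.** Vary all the $(y_j,r_j,\lambda_j)$ subject to $\mathcal L=0$ and $c\le1$. If $s>0$, vary $b$ and $g$ as well. If $s=0$, keep them fixed.

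The gradients of the active constraints are linearly independent. If $s>0$, this is because $\partial_b\mathcal L=1$, $\partial_bc=0$, and $\nabla c\ne0$ when $c=1$. If $s=0$, then $\nabla\mathcal L\ne0$ because $q$ and $q'$ have no common zero. Moreover $\mathcal L$ does not involve the $r_j$, whereas some $\partial_{r_j}c$ is nonzero when $c=1$.

The Karush–Kuhn–Tucker conditions for $J$ therefore read

$$
-\nabla p=\mu(\nabla c+\beta\nabla\mathcal L),\qquad\mu\ge p/2,\qquad\mu=p/2\ \text{ if }c<1, \tag{8}
$$

for some $\beta\in\mathbb R$. Put $Q(y)=1+\beta q(y)$ and $H=\Psi-\mu\log Q$. The components of (8) in $\lambda_j$, $r_j$, $y_j$, $g$ and $b$ give, in that order,

$$
r_j=\lambda_jQ(y_j),\quad H(y_j)=0,\quad H'(y_j)=0,\quad g=\beta s,\quad s^2f(0)=s^2\mu\beta. \tag{9}
$$

The last two relations are trivially true when $s=0$.

Now $\mu\beta(1+y_j)/Q(y_j)=\Psi'(y_j)>0$ and $Q(y_j)>0$, so $\beta>0$ and $y_j>-1$. Hence $Q$ is increasing on $[-1,\infty)$, and positive to the right of $\min(0,\min_jy_j)$. We only use $y=1/z$ in that range.

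**Step 4: a differential equation.** Let $z_j=1/y_j$ and

$$
\Pi(z)=z^2Q(1/z)=z^2+\beta z+\beta/2,\qquad R(z)=\frac{z+1}{\Pi(z)},\qquad D=F-\mu\beta R .
$$

Then $D(1/y)=yH'(y)$. In particular, $D(z_j)=0$.

Integration by parts gives $F'(z)=\frac1{2\pi}\int\frac{\varphi'(\xi)/\mathrm i}{z-\mathrm i\xi}\,d\xi$, and

$$
\frac{\varphi'(\xi)}{\mathrm i}=\varphi(\xi)\Big(b+s^2\mathrm i\xi+\sum_j\frac{r_j}{z_j-\mathrm i\xi}\Big).
$$

By partial fractions, for $z\ne0$ distinct from the $z_j$,

$$
F'(z)=(b+s^2z)F(z)-s^2f(0)+\sum_jr_j\frac{F(z)-F(z_j)}{z_j-z}.
$$

Substitute $F=D+\mu\beta R$ and use (9). With $\Lambda(z)=b+s^2z+\sum_jr_j/(z_j-z)$, we get $D'-\Lambda D=\mu\beta(\mathcal A-R')$, where

$$
\mathcal A(z)=(b+s^2z)R(z)-s^2+\sum_jr_j\frac{R(z)-R(z_j)}{z_j-z}.
$$

To evaluate $\mathcal A$, note that

$$
\frac{R(z)-R(z_j)}{z_j-z}=\frac{zz_j+z+z_j+\beta/2}{\Pi(z)\Pi(z_j)},\qquad\frac{r_j}{\Pi(z_j)}=\lambda_jy_j^2 .
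$$

Consequently $\Pi(z)\mathcal A(z)=(M+v)z+M+\beta v/2$, with $M=b-\beta s^2+\sum_j\lambda_jy_j$. By (7) and (9), $M=-1-v/2=-2$. Thus $\Pi\mathcal A=\beta-2$, and $\mathcal A-R'=-A/\Pi^2$, where

$$
A(z)=(1-\beta)(z^2+\beta/2)-\big(1+(1-\beta)^2\big)z .
$$

This polynomial has degree at most two, whatever the number of atoms. Finally, set

$$
\chi(z)=e^{-bz-s^2z^2/2}\prod_j|1-zy_j|^{r_j},\qquad\Omega=\chi D .
$$

The function $\Omega$ is continuous away from $0$, and $\chi'=-\Lambda\chi$. Off the $z_j$, we obtain

$$
\Omega'=-\mu\beta\,\chi A/\Pi^2,\qquad\text{while}\qquad\Omega(0+)=p-2\mu\le0. \tag{10}
$$

**Step 5: counting zeros.** Suppose that $l\ge1$ atoms have a given sign. The function $H$ vanishes at $0$ and at these atoms. By Rolle's theorem, $H'$ has $l$ zeros strictly between them, in addition to its zeros at the atoms. Hence $\Omega$ has at least $2l$ zeros of that sign, which include the corresponding $z_j$. By (10), $A$ has at least $2l-1$ roots of that sign.

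But $A$ has at most two roots, and each nonzero root has the sign of $1-\beta$. There is therefore exactly one atom, and $y_1$ has the sign of $1-\beta$. The argument also gives a zero $z^*$ of $\Omega$ beyond $z_1$, that is, of the same sign and larger in modulus, and a root of $A$ between $z_1$ and $z^*$.

Suppose that $s>0$. Then $\Omega\to0$ at infinity, so the second root of $A$ lies beyond $z^*$.

- If $y_1>0$, then $A>0$ on $(0,z_1]$. By (10), $\Omega(0+)>\Omega(z_1)=0$, which is impossible.

- If $y_1<0$, the product $\beta/2$ of the two roots exceeds $z_1^2$. Since $z_1<-1$, we get $\Pi(z_1)<\beta(1+z_1)<0$, contradicting $Q(y_1)>0$.

Hence $s=0$, $\lambda_1y_1^2=2$ and $S=y_1(G_1-\lambda_1)-2$.

If $y_1>0$, then $r_1>\lambda_1$ by (9), and Lemma 1(i) gives $J\ge1/2$.

If $y_1<0$, then $r_1<\lambda_1$ and $\beta>1$. Also $b>0$, because $p<1$. Thus $A<0$ on $(0,\infty)$, where $\Omega$ increases strictly to the limit $0$. It follows that $p<2\mu$, so $c=1$ by (8). Lemma 1(ii) now gives $J\ge1/2$.

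Both cases contradict $J<1/2$. ∎

### Proof of Theorem 2

We first combine Theorem 1 with (4). The choice of the $\lambda_i$ below is the duality for minimal Kullback–Leibler divergence of Honda and Takemura (2010), and $\log(1+q)$ is the function used by Catoni (2012).

**Lemma 2.** *Let $b\ge0$, $0<\alpha L\le1$ and $\gamma=(1+b)/(n\alpha)<1/2$. Let $Y_1,\dots,Y_n$ be independent with $\mathbb E\,q(Y_i)\le-\gamma$, and independent of the weights $G_i\sim\mathrm{Ga}(\alpha)$. With probability at least $1-e^{-L}$,*

$$
\mathbb P\Big\{b+\sum_iG_iY_i\le0\ \Big|\ Y_1,\dots,Y_n\Big\}>\frac12e^{(1-\alpha L)/2}.
$$

*Proof.* For $\beta\in[0,2]$, let

$$
\Phi(\beta)=\beta(1+b)+\alpha\sum_i\log\big(1+\beta q(Y_i)\big).
$$

The variables $E_i=(1+Y_i)^2/(1-2\gamma)$ have means at most $1$, and

$$
1+\beta q(Y_i)=(1-\beta\gamma)(1-t+tE_i),\qquad t=\frac{\beta(1-2\gamma)}{2(1-\beta\gamma)}\in[0,1].
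$$

Since $\beta(1+b)+n\alpha\log(1-\beta\gamma)\le0$, inequality (4) shows that $c:=\max\Phi<\alpha L$ with probability at least $1-e^{-L}$.

On that event, let $\beta$ be a maximizer, and put $y_i=Y_i$, $r_i=\alpha$ and $\lambda_i=\alpha/(1+\beta q(Y_i))$. Then

$$
1+b+\sum_i\lambda_iq(y_i)=\Phi'(\beta),\qquad\sum_i\mathrm{kl}(r_i,\lambda_i)=c-\beta\Phi'(\beta).
$$

Either $\Phi'(\beta)\le0$ and $\beta\Phi'(\beta)=0$, or $\beta=2$ and $\Phi'(2)>0$. In the second case, add the atom $y_0=-1$, $r_0=0$, $\lambda_0=2\Phi'(2)$. In both cases the total divergence is now $c$, and

$$
-b\ge1+\sum_i\lambda_iq(y_i)\ge\sum_i\lambda_iy_i+\Big(2\sum_i\lambda_iy_i^2\Big)^{1/2}.
$$

Theorem 1 completes the proof. ∎

We may assume $\sigma>0$. Given $\gamma<1/2$, set

$$
\varepsilon=\sigma\sqrt{\frac{2\gamma}{1-2\gamma}},\qquad Y_i=\frac{\varepsilon\,(Z_i-\theta-\varepsilon)}{\sigma^2+\varepsilon^2}. \tag{11}
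$$

Then $\mathbb EY_i=-2\gamma$ and $\mathbb EY_i^2\le2\gamma$, so $\mathbb E\,q(Y_i)\le-\gamma$.

Take $b=0$, which gives $\varepsilon=\sigma\sqrt{2/(n\alpha-2)}$. The event $\sum_iG_iY_i\le0$ is the event $\bar\theta\le\theta+\varepsilon$. By Lemma 2, with probability at least $1-e^{-L}$,

$$
\mathbb P\{\bar\theta\le\theta+\varepsilon\mid\mathcal S_n\}>\tfrac12e^{(1-\alpha L)/2}.
$$

The same argument applies to the $-Z_i$.

In case (i) the right-hand side equals $1/2$, so every conditional median lies within $\varepsilon$ of $\theta$.

In case (ii) it is at least $1/2+\tau/4$. By Hoeffding's inequality, the conditional probability that at least half of the $K$ draws exceed $\theta+\varepsilon$ is at most $e^{-K\tau^2/8}\le e^{-L}$. The two tails together have probability at most $4e^{-L}=\delta$. ∎

### Proof of Proposition 2

As $\lambda\to\infty$, the solutions of $\mathrm{kl}(r,\lambda)=\kappa$ are $r_\pm=\lambda\pm\sqrt{2\kappa\lambda}+\kappa/3+o(1)$. By (3),

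$$
m(r_\pm)-\lambda=\pm\sqrt{2\kappa\lambda}+(\kappa-1)/3+o(1).
$$

Since $\kappa\ne1$, we can fix $\lambda,r>0$ with $\mathrm{kl}(r,\lambda)<\kappa$ and $|m(r)-\lambda|>\sqrt{2\kappa\lambda}$.

Let $Z$ be Bernoulli with parameter $\lambda/(n\alpha)$. By Stirling's formula, the sample contains exactly $\lfloor r/\alpha\rfloor$ ones with probability $\exp\{-(1+o(1))L\,\mathrm{kl}(r,\lambda)/\kappa\}$, which eventually exceeds $\delta$. On that event, the conditional law of $n\alpha\bar\theta$ converges to $\mathrm{Ga}(r)$. Hence

$$
n\alpha\,|\bar\theta_{\rm MoDM}-\theta|\to|m(r)-\lambda|,\qquad\text{whereas}\qquad n\alpha\,\sigma\sqrt{2L/n}\to\sqrt{2\kappa\lambda}.\qquad∎
$$

### Proof of Theorem 3

We may assume $\sigma(h)>0$. Put $M=n\alpha$. By taking $C_\tau$ large, we may assume $M\ge1024/\tau$. Note that $\alpha\le1/L\le1$, and that

$$
\mathbb E(G_i-V_i)=\alpha\,\mathbb P\{\mathrm{Ga}(\alpha+1)\le\eta\}\le\alpha\eta,\qquad\mathbb E(G_i-V_i)^2\le\alpha\eta^2. \tag{12}
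$$

**The weights.** Call $V=(V_i)$ *regular* if $\sum_iV_i\ge M/2$ and $\sum_iV_i^2\le128M/\tau$. We have $\mathbb EV_i\ge0.98\alpha$ and $\mathbb EV_i^2\le2\alpha$. By the inequalities of Chebyshev and Markov, $V$ is regular with probability at least $1-9/M-\tau/64\ge1-\tau/32$.

For regular $V$, let $w_i=V_i/\sum_jV_j$ and $\omega=\sum_iw_i^2$, so that $\omega\le512/(\tau M)\le1/2$. Then

$$
\bar U(h)-\theta(h)=2\sum_iw_ih_1(X_i)+\Delta,
$$

$$
\Delta=\frac{2\sum_iw_i(\omega-w_i)h_1(X_i)+\sum_{i\ne j}w_iw_jh_2(X_i,X_j)}{1-\omega}.
$$

Because $\sum_iw_i^3\ge\omega^2$, we have $\sum_iw_i^2(\omega-w_i)^2\le\sum_iw_i^4\le\omega^2$. Orthogonality then gives $\mathbb E[\Delta^2\mid V]\le8\sigma^2(h)\omega^2$.

**The linear term.** If $\sigma_1=0$, this term vanishes and we set $\varepsilon=0$. Otherwise, define $\varepsilon$ and $Y_i$ by (11), with $Z_i=h_1(X_i)$, mean $0$, $\sigma=\sigma_1$ and $\gamma=(1+\tau)/M$.

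Let $\tilde Y_i=\max(Y_i,-1)$ and $T_i=\min(\tilde Y_i,1)$. As $q(\tilde Y_i)\le q(Y_i)$, Lemma 2 applies with $b=\tau$. With probability at least $1-e^{-L}$,

$$
\mathbb P\Big\{\sum_iG_i\tilde Y_i\le-\tau\ \Big|\ \mathcal S_n\Big\}\ge\frac12+\frac\tau4 .
$$

Next, $|\mathbb ET_i|\le|\mathbb EY_i|+\mathbb EY_i^2\le4\gamma$, $\mathbb ET_i^2\le2\gamma$, and $n\gamma\le3L$. By Bernstein's inequality, with probability at least $1-3e^{-L}$ we have $|\sum_iT_i|\le17L$ and $\sum_iT_i^2\le11L$.

On that event, (12) bounds the conditional second moment of $\sum_i(G_i-V_i)T_i$ by $300\eta^2$. This sum therefore exceeds $\tau$ in modulus with conditional probability at most $300\eta^2/\tau^2\le\tau/16$. Finally,

$$
\sum_iV_iY_i\le\sum_iG_i\tilde Y_i-\sum_i(G_i-V_i)T_i .
$$

Thus, with probability at least $1-4e^{-L}$, the event $\sum_iV_i(h_1(X_i)-\varepsilon)\le0$ has conditional probability at least $1/2+3\tau/16$.

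**The remainder.** We adapt Hoeffding's (1963) argument for $U$-statistics, on which LCB also rely. Define $\epsilon_0\in(0,1)$ by $2\epsilon_0^{\tau/32}=e^{-2/\eta}$, and let

$$
t=\frac{512\,\sigma(h)}{\tau M}\sqrt{\frac8{\epsilon_0}},\qquad\mathcal E=\{V\text{ is regular and }|\Delta|>t\},\qquad\pi=\mathbb P(\mathcal E\mid\mathcal S_n).
$$

By Chebyshev's inequality, $\mathbb P(\mathcal E\mid V)\le\epsilon_0$.

Let $p_0=\mathbb P\{V_1>0\}\le\alpha/\eta$ and $k=\lfloor1/p_0\rfloor\ge\eta L/2$. We construct $k$ copies of $V$ with disjoint supports. Independently for each $i$, assign the index $i$ to at most one copy, choosing each copy with probability $p_0$. In that copy, give it the law of $V_1$ conditioned on $V_1>0$.

Given these copies, the corresponding events $\mathcal E_1,\dots,\mathcal E_k$ involve disjoint sets of observations, and so are independent. Jensen's inequality yields

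$$
\mathbb E\,\epsilon_0^{-k\pi}\le\mathbb E\,\epsilon_0^{-\sum_l\mathbb I\{\mathcal E_l\}}\le2^k,\qquad\text{hence}\qquad\mathbb P\{\pi\ge\tau/32\}\le(2\epsilon_0^{\tau/32})^k\le e^{-L}.
$$

**End of the proof.** With probability at least $1-5e^{-L}$,

$$
\mathbb P\{\bar U(h)-\theta(h)\le2\varepsilon+t\mid\mathcal S_n\}\ge\frac12+\frac{3\tau}{16}-\frac\tau{32}-\frac\tau{32}=\frac12+\frac\tau8 .
$$

Taking the median of $K\ge32L/\tau^2$ draws costs a further $e^{-L}$, by Hoeffding's inequality. Repeating the argument for $-h$ gives a total failure probability of at most $12e^{-L}=\delta$.

It remains to simplify the radius. Since $\sqrt{(1+\tau)/(1-\tau)}\le1+3\tau/2$,

$$
2\varepsilon\le\frac{1+3\tau/2}{\sqrt{1-2\gamma}}\sqrt{\frac{8\sigma_1^2L}n},\qquad t\le C'_\tau(\sigma_1+\sigma_2)\frac Ln ,
$$

where $C'_\tau$ depends only on $\tau$. For $n\ge C_\tau L$ with $C_\tau$ large enough, $2\varepsilon+t$ is at most the stated bound. ∎

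## A. Technical Details

This appendix proves Lemma 1. Throughout, $u=\sqrt{2\lambda}$, $d=r-\lambda$ and $x=\lambda+u$.

### A.1. The Case $c=1$

Taylor's formula gives

$$
\mathrm{kl}(r,\lambda)=\frac{d^2}2\int_0^1\frac{2(1-t)}{\lambda+td}\,dt .
$$

The two-point Gauss rule for the weight $2(1-t)$ has its nodes at the roots of $t^2-\frac45t+\frac1{10}$. It underestimates the integral, because $t\mapsto1/(\lambda+td)$ has a nonnegative fourth derivative. Its value is

$$
\frac{\lambda+7d/15}{\lambda^2+4\lambda d/5+d^2/10}=\Big(\lambda+\frac d3-\frac\Xi{18}\Big)^{-1},\qquad\Xi=\frac{d^2}{\lambda+7d/15}.
$$

Hence $c=1$ implies

$$
(d-1/3)^2\le u^2-(\Xi-1)/9. \tag{13}
$$

**Proof of (ii).** Here $d<0$ and $\lambda+td\ge\lambda(1-t)$, so $1=c\le d^2/\lambda\le\Xi$. By (13) and (3), $\lambda-u\le r-1/3<m(r)$.

**Proof of (i) when $c=1$ and $r\ge1$.** We show that $x\ge m(r)$. Suppose not, and let $\vartheta=u+1/3-d=x-r+1/3$. By (3) and $m(1)=\log2$,

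$$
\vartheta<\min\Big(\log2-\frac23,\ \frac1{18r}\Big)\le\min\Big(\frac1{36},\ \frac1{18r}\Big). \tag{14}
$$

In particular $d>u+0.3$. Also $u\ge1/2$, because $\mathrm{kl}(1,1/8)>1$. Since $\Xi$ increases with $d$ and $(u-\vartheta)^2\ge u^2-2u\vartheta$, inequality (13) gives

$$
18\vartheta\ge\frac{\Xi-1}u\ge\frac{150u^2+40u-15}{u(150u^2+140u+42)}.
$$

For $u\in[0.5,1.1]$, the right-hand side is at least $1/2$. Indeed, $-150u^3+160u^2+38u-30$ is concave on this interval and positive at both ends.

For $u\ge1.1$, it is at least $1/(u+0.9)$, because $35u^2-21u-13.5>0$. Moreover $r=u^2/2+d>u+0.9$.

Both cases contradict (14).

### A.2. Comparison of Derivatives

Fix $r$, and regard $c$ and $P=\mathbb P\{G\le x\}$ as functions of $u\in(0,\sqrt{2r})$. The function $c$ decreases from $\infty$ to $0$, with $c'=-2d/u$. With $a=1+u$, define

$$
\rho=\frac{P'}{(e^{-c/2})'}=\frac{x^{r-1}e^{-x}}{\Gamma(r)}\,\frac{ua}{d}\,e^{c/2}.
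$$

We show below that

$$
\rho\ge\sqrt e/2\qquad\text{whenever }x\ge r-1. \tag{15}
$$

This implies (i). If $r\le1$, integrate (15) from $u=0$, where $P$ and $e^{-c/2}$ both vanish. If $r>1$, integrate it from the point where $c=1$. At that point, $x\ge m(r)>r-1$ and $P\ge1/2$ by Section A.1. The case $\lambda=r$ follows by continuity.

Using $r-1-x=d-a$ and $x=u(a+1)/2$, we find

$$
\partial_u\log\rho=\frac{(d-a)a}x+\frac1u+\frac1a+\frac ud-\frac du=\frac{(d-a)(d-a+1/a)}{d(a+1)}.
$$

On the range $x\ge r-1$, the factor $d-a$ is nonpositive, while $d-a+1/a$ decreases from a positive to a negative value. So $\rho$ is smallest where $d=a-1/a$, that is, where

$$
r=\frac{a^2+1}2-\frac1a .
$$

From now on, $a$ is the increasing function of $r$ defined by this equation, and $\ell(r)$ is the minimum of $\log\rho$. The values $r=1/2$, $1$, $2$ correspond to $a=2^{1/3}$, $1.52137\ldots$, $2$.

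### A.3. Lower Bound on the Minimum

Direct evaluation at $r=1$ gives

$$
\ell(1)=-0.65730-0.08557+0.56581>-0.1771,
$$

where the three terms are $-x$, $\log(ua/d)$ and $c/2$. Since $\log(\sqrt e/2)<-0.1931$, inequality (15) follows once we show that $\ell(r)\ge\ell(1)-0.015$ for all $r>0$.

Let $\psi$ be the digamma function, and put

$$
w=a+\frac1a,\qquad\nu=a^2+a+2,\qquad k=\frac1d-\frac1r=\frac{a^2}{(a+1)\nu}.
$$

At the minimum, $\partial_u\log\rho=0$ and $x^2/\lambda=(a+1)^2/2=r+w$. Therefore

$$
\ell'(r)=\partial_r\log\rho=\tfrac12\log\big(r(r+w)\big)-\psi(r+1)-k .
$$

We use the bounds

$$
\log(r+\tfrac12)<\psi(r+1)<\tfrac12\log(r^2+r+\tfrac13).
$$

To check them, note that both gaps tend to $0$ at infinity and decrease under $r\mapsto r+1$. With $t=1/(r+1)$, these two decreases are the inequalities $2\operatorname{artanh}(t/2)>t$ and $\tanh t>t/(1+t^2/3)$.

**The range $r\le1$.** Here

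$$
\ell'\le\frac12\log\frac{r(r+w)}{(r+1/2)^2}-k,
$$

and $k$ increases with $a$ on $[1,2]$, starting from $1/8$.

For $r\le1/2$, use $r/(r+1/2)^2\le1/2$ and $r+w\le2.554$. They give $\ell'\le\frac12\log1.277-\frac18<0$.

For $1/2\le r\le1$, we have $w\le2.179$ and $k\ge0.1449$. Moreover,

$$
\frac{r(r+w)}{(r+1/2)^2}\le\frac{w^2}{2w-1}\le1.414,
$$

where the first inequality is equivalent to $((w-1)r-w/2)^2\ge0$. Hence $\ell'\le\frac12\log1.414-0.1449<0.03$ on this interval, which has length $1/2$.

Thus $\ell(r)\ge\ell(1)-0.015$ for $r\le1$.

**The range $r\ge1$.** Let $\zeta=1/a-1/(3r)$, which is positive. The inequality $\frac12\log(X/Y)\ge(X-Y)/(X+Y)$, valid for $X\ge Y>0$, gives

$$
\ell'+k\ge\frac12\log\frac{r+w}{r+1+1/(3r)}\ge\frac{a-1+\zeta}{\nu-\zeta}\ge\frac{a-1+\zeta}\nu .
$$

Since $k\nu=a-1+1/(a+1)$, it follows that

$$
\ell'\ge\frac{\zeta-1/(a+1)}\nu=\frac{(a-2)(a^2+3)}{6ra^2(a+1)\nu}.
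$$

This is nonnegative for $r\ge2$. For $1\le r\le2$, we have $1.52\le a\le2$, so it is at least

$$
-\frac{0.48\,(1+3/1.52^2)}{6\cdot2.52\cdot5.83}>-0.015 .
$$

Thus $\ell(r)\ge\ell(1)-0.015$ for $r\ge1$ as well. This proves (15), and with it Lemma 1. ∎
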